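\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ZR}{\mathbb{R}}

\title[A short proof of Karagulyan's inequality]
{A short proof of Karagulyan's inequality\\ for bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karagulyan bounded the expectation of a nonnegative separately convex function
of finitely many bounded random variables by $1+\mu_d$ times its expectation at
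suitable two-valued, mean zero, $d$-independent variables. Here $\mu_d$ is the
multiplicative error of the system. We give a self-contained proof of this
theorem, with the same constant, by multiplying out one Riesz product. The
distribution of the two-valued variables is obtained in closed form.
\end{abstract}

\maketitle

\section{Introduction}

Let $\phi=(\phi_1,\ldots,\phi_n)$ be a finite system of random variables such
that
\begin{equation}\label{bounds}
  A_k\le \phi_k\le B_k,\qquad A_k<0<B_k,\qquad k=1,\ldots,n.
\end{equation}
For $S\subset\{1,\ldots,n\}$ write $\phi_S=\prod_{k\in S}\phi_k$. Following
Alexits \cite{Alex}, one calls $\phi$ \emph{multiplicative} when $\E[\phi_S]=0$
for every nonempty $S$. Bounded martingale differences have this property, and
so do the functions $\cos(2^k\pi x)$ on $(0,1)$. To measure its failure on
products of at most $d$ factors, Karagulyan \cite{Kar1} introduced the
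\emph{multiplicative error}
\[
  \mu_d(\phi)=\sum_{1\le \#S\le d}\frac{|\E[\phi_S]|}{\prod_{k\in S}C_k},
  \qquad C_k=\min\{-A_k,B_k\}.
\]
Random variables are \emph{$d$-independent} when every $d$ of them are
independent. A function on $\ZR^n$ is \emph{separately convex} when it is convex
in each variable, the others being fixed. Such functions are well known to be
continuous; we need this only for $G(\phi)$ below to be measurable.

The following theorem is the main result of \cite{Kar2}. Its special case
$G(t)=\Phi(\sum_k a_kt_k)$ appeared in \cite{Kar1}, where it yields Khintchine
and Azuma--Hoeffding inequalities for multiplicative systems.

\begin{OldTheorem}[{\cite[Theorem 1.1]{Kar2}}]\label{TA}
Suppose that $\phi$ satisfies \eqref{bounds}, $1\le d\le n$, and
$G:\ZR^n\to[0,\infty)$ is separately convex. Then there are $d$-independent mean
zero random variables $\xi_k\in\{A_k,B_k\}$ for which
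\begin{equation}\label{main}
  \E[G(\phi_1,\ldots,\phi_n)]\le(1+\mu_d(\phi))\,\E[G(\xi_1,\ldots,\xi_n)].
\end{equation}
\end{OldTheorem}

The only earlier proof that we know is the one in \cite{Kar2}. It rests on four
lemmas, three of them quoted from \cite{Kar1}. The system is realized on $[0,1)$
and extended to a longer interval so as to cancel its mixed moments. It is then
approximated by step functions for which these moments still vanish. The step
functions are replaced one at a time by two-valued ones, and the latter are
shown to be $d$-independent. Finally, a compactness argument removes the
approximation error.

In this note we write down the distribution of $\xi$ instead. Let $\nu_k$ be the
probability measure on $\{A_k,B_k\}$ with mean zero,
\[
  \nu_k\{A_k\}=\frac{B_k}{B_k-A_k},\qquad \nu_k\{B_k\}=\frac{-A_k}{B_k-A_k},
\]
and let $\nu=\nu_1\times\cdots\times\nu_n$ be the product measure on the finite
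set $V=\prod_k\{A_k,B_k\}$. For $v\in V$ put
\[
  h_k(v)=\frac{v_k}{|A_kB_k|},\qquad h_S=\prod_{k\in S}h_k.
\]
Thus $h_k$ depends only on $v_k$, has mean zero, and satisfies $|h_k|\le 1/C_k$.
We prove Theorem \ref{TA} in the following explicit form.

\begin{theorem}\label{T1}
Suppose that $\phi$ satisfies \eqref{bounds} and $1\le d\le n$, and put
$\mu=\mu_d(\phi)$. Then
\begin{equation}\label{W}
  W=1+\frac1{1+\mu}\sum_{\#S>d}\E[\phi_S]\,h_S
\end{equation}
is a probability density on $(V,\nu)$. A random vector $\xi$ with distribution
$W\,d\nu$ has $d$-independent mean zero coordinates, and it satisfies
\eqref{main} for all separately convex $G:\ZR^n\to[0,\infty)$.
\end{theorem}

For $d=n$ the sum in \eqref{W} is empty, so $\xi$ has distribution $\nu$. This
gives the comparison with Rademacher chaos that motivates \cite{Kar2}.

\begin{corollary}[cf.\ \cite{Kar2}]\label{C1}
Let $|\phi_k|\le1$ for $k=1,\ldots,n$, and let $r_1,\ldots,r_n$ be independent
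Rademacher variables. If $\Phi:[0,\infty)\to[0,\infty)$ is convex and
nondecreasing and $b_S$ are vectors in a normed space, then
\[
  \E\Big[\Phi\Big(\Big\|\sum_S b_S\phi_S\Big\|\Big)\Big]\le
  (1+\mu_n(\phi))\,\E\Big[\Phi\Big(\Big\|\sum_S b_Sr_S\Big\|\Big)\Big].
\]
\end{corollary}

\begin{remark}
The proof joins two known ideas. The first is to bound a convex function on a
box by an average of its values at the vertices. This is the Edmundson--Madansky
inequality \cite{Mad}, extended to dependent variables by Frauendorfer
\cite{Fra}; see also \cite{PeRa}. Inequality \eqref{EM} below is that bound,
written as a Riesz product. The second idea is to make a distribution
$d$-independent by deleting its Fourier coefficients of orders $1,\ldots,d$ and
adding a constant to restore positivity. It comes from the study of almost
$d$-independent distributions \cite{AGM,AAK,RuXi}, and the version closest to
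ours is in Derksen, Lee and Viola \cite[Section 5]{DLV}. Our observation is that
the two steps, taken in this order and in the basis $h_S$, give Theorem \ref{TA}
with exactly its constant. Both are proved in full below. Riesz products are a
classical tool for lacunary series \cite[Chapter V]{Zyg}, and the comparison of
bounded multiplicative systems with the Rademacher system goes back at least to
Jakubowski and Kwapie\'n \cite{JaKw}.
\end{remark}

\begin{remark}
For $d<n$ Theorem \ref{TA} has to be read as an existence statement, as above
and as in the proof in \cite{Kar2}. Indeed, let $B_k=-A_k=1$,
$\phi_{d+1}=r_1\cdots r_d$ and $\phi_k=r_k$ for $k\ne d+1$. Then
$\mu_d(\phi)=0$, but for $G(t)=(t_1\cdots t_d+t_{d+1})^2$ we have
$\E[G(\phi)]=4$ and $\E[G(r)]=2$. The same example shows that $\mu_n$ in
Corollary \ref{C1} cannot be replaced by $\mu_d$ for sums over $\#S\le d$,
contrary to the wording of Corollary 1.2 in the arXiv version of \cite{Kar2}.
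\end{remark}

\section{Proof of Theorem \ref{T1}}

For $t_k\in[A_k,B_k]$ the measure $(1+t_kh_k)\,d\nu_k$ gives the points $A_k$
and $B_k$ the masses
\begin{equation}\label{masses}
  \frac{B_k-t_k}{B_k-A_k}\qquad\text{and}\qquad\frac{t_k-A_k}{B_k-A_k}.
\end{equation}
So it is a probability measure with mean $t_k$, and convexity of $G$, used in
each variable in turn, gives
\[
  G(t_1,\ldots,t_n)\le\int_V G\,\prod_{k=1}^n(1+t_kh_k)\,d\nu.
\]
The integral is a finite sum. Putting $t_k=\phi_k$ and taking expectations, we
get
\begin{equation}\label{EM}
  \E[G(\phi)]\le\int_V GR\,d\nu,\quad\text{where}\quad
  R(v)=\E\Big[\prod_{k=1}^n\big(1+\phi_kh_k(v)\big)\Big]\ge0.
\end{equation}
Multiply out the product. Since $|h_k|\le1/C_k$, the terms with $1\le\#S\le d$
add up to at most $\mu$. Hence
\begin{equation}\label{key}
  0\le R=1+\sum_{S\ne\varnothing}\E[\phi_S]\,h_S
  \le 1+\mu+\sum_{\#S>d}\E[\phi_S]\,h_S=(1+\mu)W.
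\end{equation}
In particular $W\ge0$.

Let $f:V\to\ZR$ depend on at most $d$ coordinates. Every $S$ with $\#S>d$
contains an index $k$ such that $f$ does not depend on $v_k$, and integrating in
$v_k$ first gives $\int_V fh_S\,d\nu=0$. Therefore
\[
  \int_V fW\,d\nu=\int_V f\,d\nu.
\]
For $f=1$ this says that $W$ is a probability density. For general $f$ it says
that any $d$ coordinates have the same joint distribution under $W\,d\nu$ as
under $\nu$, so they are independent and have mean zero. Finally, since
$G\ge0$, \eqref{EM} and \eqref{key} give
\[
  \E[G(\phi)]\le(1+\mu)\int_V GW\,d\nu=(1+\mu)\,\E[G(\xi)],
\]
which is \eqref{main}. \qed

\section{The optimal constant}

This section is not needed for Theorem \ref{T1}. It shows that nothing is lost
in passing from $\phi$ to the function $R$ of \eqref{EM}.

\begin{proposition}
Suppose that $\phi$ satisfies \eqref{bounds}, $\xi$ is a random vector with
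values in $V$, and $K>0$. The bound $\E[G(\phi)]\le K\,\E[G(\xi)]$ holds for all
separately convex $G:\ZR^n\to[0,\infty)$ if and only if
\begin{equation}\label{crit}
  R(v)\,\nu\{v\}\le K\,\Prob(\xi=v)\quad\text{for all }v\in V.
\end{equation}
In particular, if the $\xi_k$ are independent and have mean zero, the least such
$K$ is $\max_V R$.
\end{proposition}

\begin{proof}
Condition \eqref{crit} is sufficient by \eqref{EM}. Conversely, fix $v\in V$ and
take
\[
  G(t)=\nu\{v\}\prod_{k=1}^n|1+t_kh_k(v)|.
\]
This function is nonnegative and separately convex. By \eqref{masses} it equals
$1$ at $v$ and $0$ at the other points of $V$, so $\E[G(\xi)]=\Prob(\xi=v)$.
Since $1+\phi_kh_k(v)\ge0$, we also have $\E[G(\phi)]=R(v)\nu\{v\}$, and
\eqref{crit} follows.
\end{proof}

\begin{remark}
Let $B_k=-A_k=1$. The constant in \eqref{main} is attained for every $d$: take
$\phi_1\equiv c\in[0,1]$, $\phi_k\equiv0$ for $k>1$, and $G(t)=|1+t_1|$. Then
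both sides equal $1+c$. For a particular system, however, $\max_VR$ may be much
smaller than $1+\mu_n(\phi)$. Let $n=2m+1$, and let $\phi$ have distribution
$(1+g)\,d\nu$ on $\{-1,1\}^n$, where
\[
  g(v)=v_n\prod_{j=1}^m\frac{1+v_{2j-1}+v_{2j}-v_{2j-1}v_{2j}}2.
\]
The product is the standard example of a bent function. The function $g$ has
mean zero, takes the values $\pm1$, and is a sum of $4^m$ distinct monomials
with coefficients $\pm2^{-m}$. Hence $\mu_n(\phi)=2^m$, whereas
$R(v)=2^n\Prob(\phi=v)=1+g(v)\le2$.
\end{remark}

\end{document}
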